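# LIMITS OF CAUSAL IDENTIFICATION UNDER CURVED AND MULTI-FACTOR MODULATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the coefficients and relative noise variances of a linear causal model are log-affine in an observed scalar state, and every edge's signal-to-noise ratio varies with that state. Three conditional covariances are then known to identify the DAG, at a sample cost of order $\eta^{-4}$ when the variation is of size $\eta$. We determine what remains of this result for richer laws. For log-quadratic laws, identifying every such model of out-degree at most $\Delta$ on $d\ge\Delta+2$ nodes takes exactly $2\Delta+3$ covariances. With that many fixed states, Gaussian errors and bounded log signal-to-noise ratios, the minimax exponent is exactly $4\Delta+4$. For log-affine laws in a vector state, a finite design works for all graphs unless some linear image of it consists of two or more points in convex position. For a state on a circle, we construct two identifiable, well-conditioned models that take $\exp(\Omega(d\log d))$ observations to distinguish. Access to the centre of the circle reduces this to $O(d^2\log d)$. The results follow from an exact correspondence between ambiguous graphs and partitions of unity.

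## 1 Introduction

Mechanisms that move with an observed condition can orient edges that a single Gaussian distribution leaves undirected (Huang et al., 2020; Zhou et al., 2022). Anonymous (2027) proves a strong result of this kind for coefficients and relative noise variances that are log-affine in a scalar state. Call an edge *balanced* if its signal-to-noise ratio is constant. If no edge is balanced, three covariances identify the graph, and an imbalance $\eta$ costs order $\eta^{-4}$ observations. Neither the three nor the four depends on the graph. How much of this is special to a straight line in one variable?

That paper considers two natural extensions in its stress tests: a quadratic log-coefficient and a two-factor state (its Appendices S and W). It makes no identification claim for them. Its two-variable calculation does find that the reverse coefficient leaves the quadratic family, so one might expect a few extra states to pay for the extra parameter.

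We show that no fixed number of states is enough. The log-affine proof works because every child adds convexity to its parent's log precision, so the children cannot cancel. In a richer family, several children can together make their parent look like a sink. Our main construction turns any such coincidence into a second DAG with the same conditional laws. The obstruction therefore applies to every method.

This gives a necessary and sufficient condition for identification in any linear family of log-laws (Theorem 3). Table 1 lists the consequences for a scalar state. For a vector state, the geometry of the design decides identification (Theorem 5), and identifiable models far from balance can need superexponentially many observations (Theorem 8).

Table 1: Worst-case requirements for models with no balanced edge and out-degree at most $\Delta$, on $d\ge\Delta+2$ nodes. Sample sizes are for Gaussian errors, bounded log signal-to-noise ratios, small $\eta$ and a fixed identifying design. They are sharp up to constants and an additive $d$.

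| Laws | Covariances needed | Observations per state |
|---|---|---|
| Log-affine | $3$ (Anonymous, 2027) | $\eta^{-4}\log d$ (exponent known; Theorem 7) |
| Log-quadratic | $2\Delta+3$ (Theorem 4) | $\eta^{-4\Delta-4}\log d$ (Theorem 7) |

Section 2 gives the construction, Section 3 the identification results, and Section 4 the sample bounds. Proofs are in Appendices A and B.

## 2 Coefficient Modulation and Exchangeability

Let $S$ be a set of exactly observed states, and let $\mathcal V$ be a linear space of real functions on $S$ that contains the constants.

**Assumption 1 (modulated graph model).** $G$ is a DAG on $[d]$. At state $v\in S$,

$$X=B(v)X+\varepsilon,\qquad \mathbb E\,\varepsilon=0,\qquad \operatorname{Cov}(\varepsilon)=Q(v)=g(v)\operatorname{diag}\big(e^{q_i(v)}\big).$$

Here $B_{ij}(v)=\pm e^{f_{ij}(v)}$, with a fixed sign, if $j\to i$, and $B_{ij}=0$ otherwise. All $f_{ij}$ and $q_i$ lie in $\mathcal V$. The common factor $g>0$ is unrestricted.

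The *profile* of an edge $j\to i$ is its log signal-to-noise ratio,

$$\ell_{ij}=\log\big(B_{ij}^2Q_{jj}/Q_{ii}\big)\in\mathcal V .$$

Its *imbalance* is $\operatorname{osc}\ell_{ij}=\sup_S\ell_{ij}-\inf_S\ell_{ij}$.

**Assumption 2 (separation).** No profile is constant on $S$.

For affine functions of a scalar state, these are the model and separation condition of Anonymous (2027).

Our examples join two variables through $n\ge1$ mediators. Take positive functions $w_0,\dots,w_n$ with logarithms in $\mathcal V$, and independent standard Gaussians $\xi_k$. Define

$$U=w_0^{-1/2}\xi_0,\qquad Z_k=\sqrt{w_k}\,U+\xi_k\quad(1\le k\le n),\qquad Y=\sum_{k=1}^n\sqrt{w_k}\,Z_k+\xi_{n+1}. \tag{1}$$

Call this model $P_w$. Let $P'_w$ be the model with $U$ and $Y$ exchanged, which reverses every arrow. Both satisfy Assumption 1 and have maximum out-degree $n$. Their profiles are $\log(w_k/w_0)$ and $\log w_k$ for $1\le k\le n$.

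**Lemma 1 (mediator exchange).** *With $W=w_0+\dots+w_n$, at every state,*

$$\mathrm{KL}(P_w\,\|\,P'_w)=\mathrm{KL}(P'_w\,\|\,P_w)=\frac{1+W-w_0}{2w_0}\,(W-1)^2. \tag{2}$$

A single scalar equation, $W=1$, thus makes the two graphs indistinguishable. When it holds, $Y$ is a fresh draw from the conditional law of $U$ given the mediators.

**A four-variable example.** Let $s+s^{-1}=13$, and set

$$w_0=\tfrac{9}{11}\,2^{-v^2},\qquad w_1=\tfrac1{11}\,2^{-v^2}s^{v},\qquad w_2=\tfrac1{11}\,2^{-v^2}s^{-v}.$$

Then $W(0)=1$, $W(\pm1)=(9+13)/22=1$ and $W(\pm2)=(9+167)/176=1$. So a separated log-quadratic diamond and its reversal agree at five states. By Theorems 3 and 4 below, this cannot happen with two variables.

## 3 Identification and Partitions of Unity

### 3.1 A criterion for every family

A *partition* of length $r$ is an identity $w_1+\dots+w_r=1$ on $S$ in which every $\log w_k$ lies in $\mathcal V$ and some $w_k$ is nonconstant. Let $r(S,\mathcal V)\in\{2,3,\dots,\infty\}$ be the least length of a partition.

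A set $R$ of nodes is *ancestral* if it is closed under taking parents. Let $\Sigma(v)$ be the covariance of $X$, put $\Omega_R=(\Sigma_{RR})^{-1}$, and define

$$\psi_{R,j}=\log\Omega_{R,jj}+\frac1{|R|}\log\det\Sigma_{RR},\qquad \phi_{R,j}=\log\Big(1+\sum_{i\in R:\,j\to i}e^{\ell_{ij}}\Big).$$

The function $\psi_{R,j}$ is observable. The following identity is that of Anonymous (2027, Lemma 4 and Appendix I), written for general $\mathcal V$.

**Lemma 2 (normalized precision diagonals).** *Under Assumption 1, $\psi_{R,j}-\phi_{R,j}\in\mathcal V$ for every ancestral $R$ and $j\in R$. If $s$ is a sink of $G[R]$, then $\psi_{R,s}\in\mathcal V$, $\Omega_{R,ss}=1/Q_{ss}$, and $\Omega_{R,sj}=-B_{sj}/Q_{ss}$ for $j\ne s$.*

In a separated model, a node with $n\ge1$ children can pass the sink test $\psi_{R,j}\in\mathcal V$ only if a partition of length $n+1$ exists. Lemma 1 supplies the converse at the level of whole graphs.

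**Theorem 3 (identification criterion).** *Let $\Delta\ge1$ and $r=r(S,\mathcal V)$.*

(i) *Suppose $r\ge\Delta+2$. Then every model satisfying Assumptions 1–2 with out-degree at most $\Delta$ is identified: any model satisfying Assumption 1 with the same covariances on $S$ has the same $G$, $B$ and $Q$.*

(ii) *Suppose $r\le\Delta+1$ and $d\ge\Delta+2$. Then two Gaussian models on $d$ nodes, both satisfying Assumptions 1–2 with out-degree at most $\Delta$, have different graphs and the same law at every state.*

(iii) *Suppose $S$ and $r$ are finite. Then two different complete DAGs on $r+1$ nodes carry Gaussian models that satisfy Assumptions 1–2, have the same law at every state, and are faithful at every state.*

In (i), the competing model needs neither separation nor a degree bound. Part (iii) shows that the ambiguity does not depend on accidental conditional independences.

### 3.2 Log-quadratic laws

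**Theorem 4 (number of covariances).** *Let $S$ be any set of $K\ge3$ real numbers, and let $\mathcal V$ be the polynomials of degree at most two. Then*

$$r(S,\mathcal V)=\lceil K/2\rceil .$$

*Hence, for $d\ge\Delta+2$, the covariances on $S$ identify every separated model of out-degree at most $\Delta$ if and only if $K\ge2\Delta+3$.*

The threshold is the same wherever the states are placed. Below it, the proof gives ambiguous pairs with arbitrarily large imbalances. With no degree bound and $d\ge3$, the theorem shows that $2d+1$ states suffice and $2d-2$ do not. By Theorem 3(iii), the latter holds even for faithful models.

### 3.3 Vector states

A finite set is in *convex position* if each of its points is a vertex of its convex hull.

**Theorem 5 (identifying designs).** *Let $S\subset\mathbb R^p$ have $K$ points, $2\le K<\infty$, and let $\mathcal V$ be the affine functions. Then $r(S,\mathcal V)<\infty$ if and only if some linear image of $S$ has at least two points and is in convex position. In particular:*

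(i) *if a point of $S$ lies in the interior of the convex hull of $S$, every separated model is identified;*

(ii) *if $S$ is in convex position, two separated Gaussian models on $K+1$ nodes have different graphs and the same laws. They can be chosen so that every profile takes $K$ distinct values.*

Thus a simplex with one interior point, $p+2$ states in all, works for every graph. The full two-level factorial design with $2^p$ states does not, even if every edge responds to every factor. Three points on a line always include an interior point, which explains the original three-covariance theorem.

## 4 Recovery and Its Statistical Cost

For finite $S$, write $\operatorname{dist}(f,\mathcal V)=\min_{\lambda\in\mathcal V}\max_S|f-\lambda|$. This is a linear program. Fix one state $v_*\in S$, and let

$$c_{R,sj}=|\Omega_{R,sj}(v_*)|\big/\sqrt{\Omega_{R,ss}(v_*)\,\Omega_{R,jj}(v_*)}.$$

Hats denote the same quantities computed from uncentred sample covariances.

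**Algorithm 1** Removing sinks one layer at a time

Input: sample covariances on $S$; margins $\gamma,\zeta\in(0,1]$.

1. Set $R\leftarrow[d]$.
2. While $R\neq\emptyset$:
   - Let $\mathcal L=\{s\in R:\operatorname{dist}(\widehat\psi_{R,s},\mathcal V)<\gamma/2\}$. Report failure if $\mathcal L$ is empty.
   - For $s\in\mathcal L$ and $j\in R\setminus\mathcal L$, add the edge $j\to s$ if $\widehat c_{R,sj}>\zeta/2$.
   - Set $R\leftarrow R\setminus\mathcal L$.

### 4.1 Recovery at finitely many states

**Theorem 6 (finite-sample recovery).** *Let Assumption 1 hold with Gaussian errors, $d\ge2$, and $m$ independent observations at each of $K$ states. Suppose that in every ancestral $R$, each non-sink $j$ has $\operatorname{dist}(\phi_{R,j},\mathcal V)\ge\gamma$, and each edge $j\to s$ into a sink has $c_{R,sj}\ge\zeta$. Then Algorithm 1 returns $G$ with probability at least $1-\alpha$ whenever*

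$$m\ge d+C\max(\gamma^{-2},\zeta^{-2})\log(Kd/\alpha),$$

*where $C$ is universal.*

In the corresponding bound of Anonymous (2027), $d$ multiplies $\gamma^{-2}$. Here $d$ is additive, at the price of supplying the margin $\gamma$ to the algorithm.

### 4.2 The cost of curvature near balance

Consider the Gaussian models on $d$ nodes that satisfy Assumption 1, have out-degree at most $\Delta$, and obey

$$\max_S|\ell_{ij}|\le M,\qquad \operatorname{osc}\ell_{ij}\ge\eta\qquad\text{on every edge}.$$

Let $m^\star$ be the least number of independent observations per state with which some estimator recovers the graph with probability at least $3/4$ throughout this class.

**Theorem 7 (minimax exponent).** *Fix $\Delta\ge1$ and a set $S$ of $K$ real numbers. Put*

- *$\kappa=4$ if $\mathcal V$ is the affine functions and $K\ge3$;*
- *$\kappa=4\Delta+4$ if $\mathcal V$ is the quadratics and $K\ge2\Delta+3$.*

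*There is $M_0(\Delta)$ such that, for each $M\ge M_0$, there are $c,C,\eta_0>0$ depending only on $(S,\Delta,M)$ with*

$$c\,\eta^{-\kappa}\log d\ \le\ m^\star\ \le\ d+C\,\eta^{-\kappa}\log d$$

*for all $d\ge\Delta+2$ and $0<\eta\le\eta_0$.*

Admitting a quadratic term raises the exponent from 4 to 8 for chains, and to 12 once a node may have two children. The hard instances are close to the log-affine model: their quadratic coefficients are $O(\eta^2)$.

### 4.3 A seasonal state far from balance

Now let the laws be log-affine in $v\in\mathbb R^2$, with $v=(\cos\theta,\sin\theta)$ recording a seasonal phase. For $n=d-2\ge3$, use (1) with

$$w_0=\frac12,\qquad w_k(v)=\frac{e^{u_k\cdot v}}{2nI_0(1)},\qquad u_k=\Big(\cos\frac{2\pi k}n,\ \sin\frac{2\pi k}n\Big), \tag{3}$$

where $I_0(1)=\frac1{2\pi}\int_0^{2\pi}e^{\cos\theta}\,d\theta$. The noise variances do not depend on the state.

**Theorem 8 (superexponential lower bound).** *The models $P_w$ and $P'_w$ given by (3) have the following properties.*

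(i) *Each is identified by its covariances on the unit circle. On the circle, every imbalance equals $2$, every edge coefficient is of order $d^{-1/2}$, and the covariance eigenvalues lie between two absolute positive constants.*

(ii) *A test between them with both error probabilities at most $1/4$ needs at least $(2^nn!)^2/16$ observations, even if it chooses the states on the circle adaptively.*

(iii) *Take as states the centre and the vertices of an inscribed equilateral triangle. Then Algorithm 1, with suitable margins, recovers either graph with probability at least $3/4$ from $O(d^2\log d)$ observations.*

For ten variables, the bound in (ii) exceeds $6\times10^{12}$.

## 5 Related work

**Changing mechanisms.** The closest work is Anonymous (2027), from which we take the model, the precision identity and the determinant normalization. That paper's uniqueness argument matches sinks inductively, following Zhou et al. (2023), and we reuse it in Theorem 3(i). Its ambiguous models are balanced, and its lower bound comes from a single edge. Zhou et al. (2022) identify causal orders under constant noise by assuming that certain conditional variances do not become constant. Theorem 3 determines when an edgewise condition alone is enough. Montagna (2025) identifies graphs of any size from two auxiliary environments, assuming Gaussian noise and invariant mechanisms. Precision-based sink removal appears in Ghoshal & Honorio (2018), and layerwise ordering in Gao et al. (2020). The exchangeability behind Lemma 1 is the familiar reversibility of a data-augmentation step (Liu et al., 1994).

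**Gaussian mixtures.** Our analysis of quadratic partitions borrows from mixture theory. The zero count in Lemma 9, and its proof by deconvolution, are due to Kalai et al. (2010). We include a proof that covers multiplicities and equal variances. The scaling in Lemma 11 is that of Ho & Nguyen (2015). Its limit at zero scale corresponds to their polynomial system, whose order was determined by Zhang & Zhang (2026). Gauss quadrature underlies moment-matching lower bounds in Wu & Yang (2020), and Moitra & Valiant (2010) construct exponentially close mixtures. Our contribution is the reduction of graph identification to these questions and the resulting causal thresholds.

## 6 Conclusion

Under coefficient modulation, the shortest partition of unity determines which out-degrees can be identified. Three scalar states admit no log-affine partition. Log-quadratic laws admit one on every finite design, so three covariances become $2\Delta+3$ and the exponent 4 becomes $4\Delta+4$. For vector states, one interior point guarantees identification, while no finite design in convex position does.

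These are worst-case statements over all separated models, as is the theorem they delimit. They do not say that typical models are hard. For log-quadratic laws with no degree bound, we have located the required number of states only between $2d-1$ and $2d+1$.

## AI use statement

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A Proofs for Identification

### A.1 Proof of Lemma 1

Put $t=\sum_{k\ge1}\sqrt{w_k}\,z_k$. The precision matrix of $P_w$ has quadratic form

$$w_0u^2+\sum_{k\ge1}(z_k-\sqrt{w_k}\,u)^2+(y-t)^2=Wu^2+y^2-2(u+y)t+t^2+\|z\|^2 .$$

Exchanging $u$ and $y$ preserves the determinant and adds $(W-1)(y^2-u^2)$ to the form. Hence

$$\mathrm{KL}(P_w\|P'_w)=\tfrac12(W-1)(\operatorname{Var}Y-\operatorname{Var}U),$$

with variances taken under $P_w$. Writing $s=W-w_0$, we have $\operatorname{Var}U=1/w_0$ and $\operatorname{Var}Y=s^2/w_0+s+1$. Their difference is $(1+s)(W-1)/w_0$, which gives (2). The two divergences are equal because the exchange is an involution. □

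### A.2 Proof of Lemma 2

The variables in an ancestral set satisfy their own structural equations, so $\Omega_R=(I-B_{RR})^\top Q_{RR}^{-1}(I-B_{RR})$. Therefore $\Omega_{R,jj}=e^{\phi_{R,j}}/Q_{jj}$. Acyclicity gives $\det\Sigma_{RR}=\prod_{i\in R}Q_{ii}$. The factor $g$ cancels, leaving

$$\psi_{R,j}-\phi_{R,j}=\frac1{|R|}\sum_{i\in R}q_i-q_j\in\mathcal V .$$

For a sink $s$, we have $\phi_{R,s}=0$ and column $s$ of $B_{RR}$ vanishes. The remaining claims follow. □

### A.3 Proof of Theorem 3

*(i)* Let $G'$ be the competing graph. Suppose $R\ne\emptyset$ is ancestral in both graphs, as $[d]$ is, and let $s$ be a sink of $G'[R]$. Lemma 2 for the competing model gives $\psi_{R,s}\in\mathcal V$. Lemma 2 for the true model then gives $\lambda:=\phi_{R,s}\in\mathcal V$.

If $s$ had children in $G[R]$, the functions $e^{-\lambda}$ and $e^{\ell_{is}-\lambda}$ would sum to one. There are at most $\Delta+1$ of them, and by separation they are not all constant. This contradicts $r\ge\Delta+2$.

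So $s$ is a sink in both graphs. Its precision row gives both models the same $Q_{ss}$ and the same row $B_{s\cdot}$. The set $R\setminus\{s\}$ is again ancestral in both, and induction completes the proof.

*(ii)* Take a shortest partition $w_0,\dots,w_n$, so that $n=r-1$. No term is constant, since a constant term could be deleted and the others rescaled. No two terms are proportional, since they could be merged. Thus $P_w$ and $P'_w$ are separated. They have out-degree $n\le\Delta$ and $n+2\le d$ nodes, and their laws agree by Lemma 1. Add independent isolated nodes to reach $d$.

*(iii) Step 1: an exchangeable law.* With the same shortest partition, set

$$U=(3w_0/4)^{-1/2}\xi_0,\qquad Z_k=\tfrac12w_kU+\sqrt{w_k/3}\;\xi_k,\qquad Y=\tfrac12U+\sum_kZ_k+\xi_{n+1}.$$

Put $t=\sum_kz_k$. Since $W=1$, the precision form is

$$u^2+y^2-uy-2(u+y)t+t^2+\sum_k3z_k^2/w_k ,$$

which is symmetric in $u$ and $y$.

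*Step 2: a complete graph.* Let $A$ be a constant unit lower-triangular matrix, and observe $(U,\widetilde Z,Y)$ with $\widetilde Z=A^{-1}Z$. The structural equations become

$$\widetilde Z_k=\tfrac12w_kU-\sum_{j<k}A_{kj}\widetilde Z_j+\sqrt{w_k/3}\;\xi_k,\qquad Y=\tfrac12U+\sum_j\Big(\sum_kA_{kj}\Big)\widetilde Z_j+\xi_{n+1}.$$

If $A_{kj}>0$ for all $j<k$, the graph is complete and Assumption 1 holds. Up to additive constants, the profiles are $\log(w_k/w_0)$, $\log(w_j/w_k)$, $\log w_j$ and $-\log w_0$. None is constant. Exchanging $U$ and $Y$ gives a different complete DAG with the same laws.

*Step 3: faithfulness.* We need every partial correlation to be nonzero at every state. Each of these finitely many conditions says that a minor of the covariance is nonzero. The minors are polynomials in the entries of $A$. Finitely many nonzero polynomials have a common non-root in the positive orthant, so it suffices to satisfy each condition with some real $A$.

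For the pair $\widetilde Z_j,\widetilde Z_k$ with $j<k$, take $A=I+xe_ke_j^\top$. This replaces $Z_k$ by $Z_k-xZ_j$ and changes no other variable. The conditional covariance is then a nonconstant affine function of $x$.

For pairs involving $U$ or $Y$, take $A=I$. Marginalize any set $J$ of mediators, and put $\tau=\sum_{k\in J}w_k/3$. Then

$$Y=\tfrac12(1+3\tau)U+\sum_{k\notin J}Z_k+N(0,1+\tau).$$

So the $(Y,U)$ and $(Y,Z_k)$ entries of the marginal precision are nonzero. If $Y$ is marginalized too, the $(U,Z_k)$ entry is $-3/2$. Symmetry in $U$ and $Y$ covers the remaining cases. □

### A.4 Two lemmas on partitions

The functions $e^{av+bv^2}$ with distinct $(a,b)$ are linearly independent on $\mathbb R$, because one of them dominates as $v\to\infty$. Consequently, if $c_k>0$ for all $k$ and some $(a_k,b_k)\ne(0,0)$, then

$$\sum_kc_ke^{a_kv+b_kv^2}-1\not\equiv0. \tag{4}$$

**Lemma 9 (zeros of Gaussian sums).** *If $F(v)=\sum_{k=1}^Nc_ke^{a_kv+b_kv^2}$ has real parameters and is not identically zero, it has at most $2N-2$ real zeros, counted with multiplicity.*

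*Proof.* We use induction on $N$, the case $N=1$ being clear. We may assume that the pairs $(a_k,b_k)$ are distinct and all $c_k\ne0$. Multiplying by a narrow Gaussian does not change the zeros. We may therefore write $F=\sum_kc_k\varphi_{s_k}(\cdot-\mu_k)$, with new nonzero $c_k$, where $\varphi_s$ is the $N(0,s)$ density.

Let $t=\min_ks_k$ and $J=\{k:s_k=t\}$. Then $F=\varphi_t*\nu$ for the signed measure

$$\nu=\sum_{k\in J}c_k\delta_{\mu_k}+F_1(x)\,dx,\qquad F_1=\sum_{k\notin J}c_k\varphi_{s_k-t}(\cdot-\mu_k).$$

There is a real-rooted polynomial $\Pi$ of degree at most $2N-2$ such that $\Pi\nu$ is a nonzero nonnegative measure. If $|J|=N$, take $\Pi=\pm\prod_{k\ge2}(x-\mu_k)$. Otherwise $F_1$ has at most $2(N-|J|)-2$ zeros by induction, and we take

$$\Pi=\pm\prod_{F_1(z)=0}(x-z)\prod_{k\in J}(x-\mu_k)^2,$$

with the zeros repeated according to multiplicity.

Let $H(u)=\int e^{ux-x^2/(2t)}\,\nu(dx)$, so that $F(v)=\varphi_t(v)H(v/t)$. With $D=d/du$,

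$$\Pi(D)H(u)=\int e^{ux-x^2/(2t)}\,\Pi(x)\,\nu(dx)>0 .$$

By Rolle's theorem, each factor $D-z=e^{zu}De^{-zu}$ lowers the number of real zeros, counted with multiplicity, by at most one. Hence $H$ has at most $\deg\Pi$ zeros. □

**Lemma 10 (partitions from blocks).** *Let a finite $S$ be the disjoint union of nonempty sets $S_1,\dots,S_r$, with $r\ge2$. Suppose that $\mathcal V$ interpolates arbitrary values on each $S_k$, and that some $\beta_k\in\mathcal V$ is zero on $S_k$ and negative elsewhere. Then for all large $T$ there is a partition with $\log w_k=T\beta_k+O(1)$.*

*Proof.* Choose linear maps $E_k:\mathbb R^S\to\mathcal V$ with $E_ky=y$ on $S_k$. For $y\in[-1,0]^S$, put $w_k^y=\exp(T\beta_k+E_ky)$ and

$$\Phi(y)(v)=\log\Big(1-\sum_{l\ne k}w_l^y(v)\Big)\qquad(v\in S_k).$$

The sum tends to zero uniformly in $y$ as $T\to\infty$. For large $T$, the map $\Phi$ is therefore a continuous self-map of $[-1,0]^S$, and Brouwer's theorem gives a fixed point $y$. For $v\in S_k$, this fixed point satisfies $w_k^y(v)=e^{y(v)}=1-\sum_{l\neq k}w_l^y(v)$. Each $\beta_k$ is nonconstant, so each $w_k^y$ is nonconstant for large $T$. □

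The difference $\beta_k-\beta_l$ is positive on $S_k$ and negative on $S_l$. Hence, when this partition is used in (1), every imbalance tends to infinity with $T$.

### A.5 Proof of Theorem 4

Given a partition of length $r$, the function $\sum_kw_k-1$ is a sum of $r+1$ Gaussian terms that vanishes on $S$. By (4) and Lemma 9, $K\le2r$.

Conversely, split the ordered states into consecutive pairs, with one singleton if $K$ is odd. For a pair $\{a,b\}$ take $\beta(v)=-(v-a)(v-b)$, and for a singleton $\{a\}$ take $\beta(v)=-(v-a)^2$. Lemma 10 gives a partition of length $\lceil K/2\rceil$.

Finally, $\lceil K/2\rceil\ge\Delta+2$ exactly when $K\ge2\Delta+3$, so Theorem 3 gives the last claim. □

### A.6 Proof of Theorem 5

Suppose $\sum_kc_ke^{\lambda_k\cdot v}=1$ is a partition, and put $Lv=(\lambda_k\cdot v)_k$. The image $LS$ has at least two points. It lies in a level set of the strictly convex function $z\mapsto\sum_kc_ke^{z_k}$, so none of its points is a convex combination of the others.

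Conversely, suppose $LS$ has at least two points and is in convex position. Each point has an affine function that vanishes there and is negative at the others. Lemma 10 with singleton blocks gives a partition on $LS$. Composing with $L$ gives one on $S$.

For (i), a nonzero linear map sends an interior point to the relative interior of a hull of positive dimension. That image is not a vertex. Thus $r=\infty$, and Theorem 3(i) applies.

For (ii), the slopes that expose a given vertex form a nonempty open set. We can therefore choose the $\beta_k$ so that every $\beta_k$, and every $\beta_k-\beta_l$ with $k\ne l$, is injective on $S$. For large $T$, Lemma 10 gives a partition of length $K$ whose profiles in (1) are all injective. Lemma 1 completes the proof. □

## B Proofs for Estimation

### B.1 Proof of Theorem 6

*Step 1: small Wishart matrices.* Let $R_1=[d]$, and obtain $R_{l+1}$ by deleting all sinks of $G[R_l]$. These sets are deterministic, and at most $d$ are nonempty. It suffices to show that the algorithm decides correctly on each of them.

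We use a standard fact (Muirhead, 1982, Theorem 3.2.10). Let a $p\times p$ matrix be Wishart with $m\ge p$ degrees of freedom. Its Schur complement on $k$ coordinates is then Wishart with $m-p+k$ degrees of freedom, and with scale equal to the population Schur complement. For each state and each $R=R_l$, this gives:

- $m\,\Omega_{R,jj}/\widehat\Omega_{R,jj}$ is $\chi^2_{m-|R|+1}$;
- $\det(m\widehat\Sigma_{RR})/\det\Sigma_{RR}$ is a product of $\chi^2_{m-i+1}$ variables, $1\le i\le|R|$;
- $m$ times the inverse of each $2\times2$ principal block of $\widehat\Omega_R$ is Wishart with $m-|R|+2$ degrees of freedom.

In total there are at most $3Kd^3$ Wishart matrices. Each has order at most two and $\nu>m-d$ degrees of freedom.

*Step 2: concentration.* The singular values of a $\nu\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt\nu$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35). Take $u^2=2\log(6Kd^3/\alpha)$ and $\rho=\min(\gamma,\zeta)/10$. The assumed sample size gives $(\sqrt2+u)/\sqrt\nu\le\rho/3$. So, with probability at least $1-\alpha$, each matrix in Step 1, divided by its degrees of freedom, lies between $1-\rho$ and $1+\rho$ times its scale matrix. We work on this event.

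*Step 3: sinks.* Each normalized chi-square has logarithm at most $2\rho$ in absolute value. The degrees of freedom are the same at every state. Hence $\widehat\psi_{R,j}-\psi_{R,j}$ is within $4\rho$ of a constant function, and constants lie in $\mathcal V$. By Lemma 2, the estimated distance is at most $0.4\gamma$ for a sink and at least $0.6\gamma$ for a non-sink.

*Step 4: parents.* Suppose two $2\times2$ covariance matrices satisfy $(1-\rho)\Lambda\preceq\widehat\Lambda\preceq(1+\rho)\Lambda$. Rescale so that $\Lambda$ has unit diagonal, and let $\widehat c$ be the correlation of $\widehat\Lambda$. Then

$$|\widehat\Lambda_{12}-\Lambda_{12}|\le\rho,\qquad |\widehat c-\widehat\Lambda_{12}|=|\widehat c|\,\Big|1-\sqrt{\widehat\Lambda_{11}\widehat\Lambda_{22}}\Big|\le\rho .$$

Inverting a $2\times2$ matrix preserves its absolute correlation. Thus $|\widehat c_{R,sj}-c_{R,sj}|\le2\rho<\zeta/2$. For a sink $s$, the value $c_{R,sj}$ is zero at non-parents and at least $\zeta$ at parents, so the threshold separates them. □

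### B.2 A quantitative zero bound

**Lemma 11 (approximate partitions).** *Fix distinct reals $v_0,\dots,v_{2r}$ and $L\ge1$. Let $W(v)=\sum_{k=1}^rc_ke^{a_kv+b_kv^2}$, where $c_k>0$ and $|\log c_k|,|a_k|,|b_k|\le L$. Put $h=\max_k\max(|a_k|,|b_k|^{1/2})$. Then*

$$\max_i|W(v_i)-1|\ge c\,h^{2r},$$

*where $c>0$ depends only on $r$, $L$ and the states.*

*Proof.* We may assume $h>0$, and we have $h\le L$. Write $W(v)-1=F_\vartheta(hv)$, where

$$F_\vartheta(z)=\sum_kc_ke^{\tilde a_kz+\tilde b_kz^2}-1,\qquad \tilde a_k=a_k/h,\quad\tilde b_k=b_k/h^2 .$$

The parameter $\vartheta=(c_k,\tilde a_k,\tilde b_k)_k$ lies in the compact set $\Theta$ defined by $|\log c_k|\le L$ and $\max_k\max(|\tilde a_k|,|\tilde b_k|^{1/2})=1$. By (4), no $F_\vartheta$ with $\vartheta\in\Theta$ vanishes identically.

For $0\le j\le2r$, let $D_j(\vartheta,h)$ be the divided difference of $F_\vartheta$ at $hv_0,\dots,hv_j$. It is continuous on $\Theta\times[0,L]$, with $D_j(\vartheta,0)=F_\vartheta^{(j)}(0)/j!$.

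If all the $D_j$ vanished at one point, $F_\vartheta$ would have $2r+1$ zeros counted with multiplicity, contrary to Lemma 9. By compactness, $\max_j|D_j|\ge c_1>0$ everywhere. For $h>0$, the explicit formula for divided differences gives

$$|D_j|\le C_1h^{-j}\max_i|W(v_i)-1| .$$

Since $h^j\ge(h/L)^{2r}$, the claim follows. □

### B.3 Proof of Theorem 7

Constants may depend on $(S,\Delta,M)$.

*Step 1: edge margins.* By Lemma 2 and its proof, an edge $j\to s$ into a sink has

$$c_{R,sj}^2=e^{\ell_{sj}(v_*)-\phi_{R,j}(v_*)}\ge\frac{e^{-M}}{1+\Delta e^M}.$$

So we may take $\zeta$ to be a constant.

*Step 2: sink margins.* Let $\phi=\log(1+\sum_{i=1}^ne^{\ell_i})$ belong to a non-sink, so that $1\le n\le\Delta$. Put $\delta=\operatorname{dist}(\phi,\mathcal V)$. We show that $\delta\ge c\eta^{\kappa/2}$, and may assume $\delta,\eta\le1$.

In the affine case, $\phi''$ is the variance of the slopes $0,\ell_1',\dots,\ell_n'$ under weights proportional to $1,e^{\ell_1},\dots,e^{\ell_n}$. These weights are bounded below on the convex hull of $S$, so $\phi''\ge c\eta^2$ there. The Jensen gap of $\phi$ at three states is therefore at least $c\eta^2$. The gap vanishes on $\mathcal V$, so it is at most $2\delta$.

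In the quadratic case, let $\lambda\in\mathcal V$ attain the distance. Put $w_0=e^{-\lambda}$ and $w_i=e^{\ell_i-\lambda}$. Their logarithms are quadratics bounded on $S$, so their coefficients are bounded. Their sum is $e^{\phi-\lambda}$, which is within $2\delta$ of one on $S$. With $h$ as in Lemma 11,

$$\eta\le\operatorname{osc}(\log w_1-\log w_0)\le Ch .$$

Since $K\ge2n+3$, that lemma gives $2\delta\ge ch^{2n+2}\ge c'\eta^{2\Delta+2}$.

Theorem 6 now gives the upper bound in both cases.

*Step 3: a hard pair.* In the affine case, take $w_0=\frac12e^{-hv}$ and $w_1=\frac12e^{hv}$. Then $W-1=O(h^2)$.

In the quadratic case, use Gauss–Hermite quadrature with $\Delta+1$ nodes. It provides distinct reals $x_0,\dots,x_\Delta$ and weights $c_k>0$ that match the moments of $N(0,1)$ through order $2\Delta+1$. If one node is zero, label it $x_0$. Set

$$w_k(v)=c_k\exp\big(hx_kv-h^2v^2/2\big).$$

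Moment matching gives $\sum_kc_ke^{x_kz}=e^{z^2/2}+O(z^{2\Delta+2})$ as $z\to0$. Hence $W-1=O(h^{2\Delta+2})$ on $S$.

In both cases, for small $h$, the profiles $\log w_k$ and $\log(w_k/w_0)$ with $k\ge1$ have oscillation at least $ch$. They are also bounded by a constant $M_0(\Delta)$. Choose $h=\eta/c$. Then $P_w$ and $P'_w$ satisfy the class constraints, and by (2) their divergence is at most $C\eta^\kappa$ at each state.

*Step 4: dimension.* Take $N=\lfloor d/(\Delta+2)\rfloor\ge1$ independent copies of $P_w$, and fill the remaining coordinates with isolated nodes. Call this hypothesis $0$. For $1\le j\le N$, hypothesis $j$ replaces the $j$th copy by $P'_w$. The $N+1$ graphs are distinct, and each sample law has divergence at most $\mathcal D=Cm\eta^\kappa$ from hypothesis $0$.

Suppose an estimator errs with probability at most $1/4$ under each hypothesis. If $N\ge3$, Fano's inequality gives

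$$\mathcal D\ge\tfrac34\log(N+1)-\log2\ge\tfrac14\log(N+1).$$

If $N\le2$, hypotheses $0$ and $1$ are at total variation distance at least $1/2$. Pinsker's inequality then gives $\mathcal D\ge\frac12\ge\frac14\log(N+1)$. Since $\log d\le C\log(N+1)$, the lower bound follows. □

### B.4 Proof of Theorem 8

We use the Fourier expansion

$$e^{\rho\cos\theta}=I_0(\rho)+2\sum_{j\ge1}I_j(\rho)\cos j\theta,\qquad I_j(\rho)=\sum_{l\ge0}\frac{(\rho/2)^{2l+j}}{l!\,(l+j)!}.$$

The series shows that $I_j(1)\le I_0(1)\,2^{-j}/j!$. It also shows that $I_j(\rho)\sim(\rho/2)^j/j!$ as $j\to\infty$, for fixed $\rho>0$.

Put $x=1/(2^nn!)\le1/48$. Summing (3) over $k$ removes all frequencies not divisible by $n$. Using $(jn)!\ge(n!)^j$, we obtain on the circle

$$|W-1|=\Big|\sum_{j\ge1}\frac{I_{jn}(1)}{I_0(1)}\cos jn\theta\Big|\le\sum_{j\ge1}x^j\le2x. \tag{5}$$

*(i)* We show that the circle has no partition. Suppose $\sum_kc_ke^{\rho_k\cos(\theta-\theta_k)}=1$ for all $\theta$, where $c_k>0$, $\rho_k\ge0$, the slope vectors are distinct, and $\rho=\max_k\rho_k>0$. Every Fourier coefficient of order $j\ge1$ vanishes. Dividing it by $I_j(\rho)$ gives

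$$\sum_{k:\,\rho_k=\rho}c_ke^{-\mathrm ij\theta_k}\longrightarrow0\qquad(j\to\infty).$$

The angles in this sum are distinct modulo $2\pi$. Its squared modulus therefore has Cesàro mean $\sum_{k:\rho_k=\rho}c_k^2>0$, a contradiction. So $r=\infty$.

Every profile is $u_k\cdot v$ plus a constant, so its imbalance is $2$, and Theorem 3(i) gives identification. The coefficients $\sqrt{w_k}$ are of order $n^{-1/2}$. By (5), $\sum_{k\ge1}w_k\le1$, so $\|B\|\le2$. Since $B^3=0$, we have $\|I-B\|\le3$ and $\|(I-B)^{-1}\|\le7$. The noise variances are $1$ or $2$, and the eigenvalue bounds follow.

*(ii)* By (2) and (5), one observation at any phase has divergence $(\frac12+W)(W-1)^2\le8x^2$. By the chain rule, $N$ observations at adaptively chosen phases have divergence at most $8Nx^2$. A successful test requires total variation at least $1/2$, and hence divergence at least $1/2$ by Pinsker's inequality. Thus $N\ge1/(16x^2)$.

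*(iii)* On the closed unit disc, each $e^{\ell_{ij}}$ lies between $c/n$ and $C/n$, with absolute constants. Hence $e^{\phi_{R,j}}\le1+C$, and we may take $\zeta$ of order $n^{-1/2}$.

For a non-sink, the Hessian of $\phi=\phi_{R,j}$ is the covariance of a distribution on slope vectors. This distribution puts mass at least $c$ on $0$ and mass at least $c/n$ on some unit vector $u$. Therefore $\nabla^2\phi\succeq(c/n)\,uu^\top$ on the disc, after adjusting $c$. For the vertices $v_1,v_2,v_3$ of the triangle, which sum to zero, Taylor's theorem gives

$$\frac13\sum_l\phi(v_l)-\phi(0)\ \ge\ \frac c{6n}\sum_l(u\cdot v_l)^2=\frac c{4n}.$$

The left side vanishes on affine functions, so it is at most $2\operatorname{dist}(\phi,\mathcal V)$. We may thus take $\gamma$ of order $1/n$. Theorem 6 with $K=4$ gives recovery from $O(d^2\log d)$ observations. □
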